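\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{asmptn}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lik}{\mathsf{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Latency-Reliability Limit for State Estimation\\ over a Wideband Gaussian Channel with Acknowledgments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wireless links are usually presented to control engineers as a sequence of acknowledged packets, each either delivered or known to be lost. On a noisy channel, knowing that a packet is lost has a price. We study this price for the remote estimation of an unstable linear plant with bounded disturbances. The channel is Gaussian, with an expected power constraint, shared randomness, and one $b$-bit acknowledgment every $T$ steps. No structure is imposed on the code. For a scalar plant with growth rate $\alpha$, unrestricted bandwidth and capacity $C_\infty$, we prove that the supremum of the orders of the error moments that can be kept bounded is exactly
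$2\big(C_\infty-\sqrt{C_\infty(\alpha-f)}\big)/\alpha$, where $f=(b\ln 2)/T$ and $f<\alpha<C_\infty$.
Hence the mean absolute error can be kept bounded with arbitrarily long packets if and only if $\alpha\le(4-2\sqrt3)C_\infty$. Faster plants have an explicit maximum packet length, beyond which every code fails. At finite bandwidth we give upper and lower bounds within a factor of two. The exact wideband result extends to plants of any dimension whose unstable eigenvalues have equal modulus.
\end{abstract}

\section{Introduction}

Connected vehicles, robot teams and industrial automation ask wireless networks to be fast and dependable at the same time. The two goals compete. A long packet can be protected well, but the physical system keeps moving while it is in flight, and the sender waits longer to hear whether it arrived.

Gatsis, Hassani and Pappas \cite{GHP} turned this conflict into a design problem. They summarize a coded link by its rate, latency and reliability, allow one acknowledgment per packet, and choose the code length that best suits a given plant. Two remarks in their paper mark what this leaves open. The first asks what is necessary for stability once the channel inside the abstraction is taken into account. The second sets aside decoding errors that the receiver fails to notice, suggesting that a redundancy check can make them negligible. Together they raise the question of this paper:\\
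\emph{How slow can acknowledged packets be before no code at all keeps the estimation error bounded?}

We answer it exactly for the wideband Gaussian channel with an expected power constraint and shared randomness. Take a scalar plant whose uncertainty grows by $\alpha$ nats per step, a channel of capacity $C_\infty>\alpha$, and one acknowledgment bit every $T$ steps. The mean absolute error can be kept bounded if
\begin{equation}\label{eq:headline}
\frac{\ln 2}{T}>2\alpha-C_\infty-\frac{\alpha^2}{4C_\infty},
\end{equation}
and it cannot if the reverse strict inequality holds. The events that set this limit are the undetected errors.

Earlier work on estimation under communication constraints has mostly used links that never mislead the receiver. For bit pipes the data-rate theorem gives the fastest plant that can be tracked \cite{TM,NFZE}. Moment conditions are known for packet-drop and random-rate links \cite{Sinopoli,Minero}, and limited feedback has been studied for erasure channels \cite{SahaiErasure}.

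For noisy channels, Sahai and Mitter \cite{SM} showed that bounded moments amount to \emph{anytime} communication, in which the error probability of each bit decays exponentially with its age. On the Gaussian channel with perfect output feedback, every plant below capacity can be tracked \cite{SM}. With no feedback and infinite bandwidth, Sahai's code \cite{SahaiWide} bounds the mean absolute error for $\alpha<C_\infty/4$. Schemes with coarse feedback appear in \cite{Simsek,MW}. To our knowledge, the anytime reliability of a Gaussian channel whose feedback rate is positive but below the data rate has not been determined before.

The closest results in information theory concern block codes. Forney \cite{Forney} found achievable exponents for decoders that may decline to decide. Viterbi \cite{Viterbi} obtained matching bounds for orthogonal signals, but his extension to arbitrary signals rests on an additional hypothesis. Kramer \cite{Kramer} used rare retransmissions at high power. Mirghaderi, Goldsmith and Weissman \cite{MGW} studied our channel model for a single message. They showed that the error exponent is infinite when the feedback rate $f$ reaches the data rate $R$. For $f<R$ they placed it between the no-feedback exponent plus $f$ and a constant that does not depend on $R$. An exact stability condition needs matching bounds, and it needs them for an unending stream.

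Section~\ref{sec:setup} describes the model and proves both bounds. The main new ingredient is the converse. We weaken the signal until the trajectory cannot be decoded even with the record of acknowledgments, and draw a second trajectory that produces the same weakened output and the same record. Symmetry between the two bounds their likelihood ratio on the \emph{actual} output, whatever the acknowledgments mean. Section~\ref{sec:length} derives the exact curve and the maximum packet length, and Section~\ref{sec:vector} treats higher dimensions.

For the channel model above, the contributions are:
\begin{itemize}
\item a converse for all causal schemes and a coding scheme that is within a factor of two of it at every bandwidth, for scalar plants (Theorem~\ref{thm:scalar});
\item the exact latency-reliability curve and the maximum packet length for scalar plants at unrestricted bandwidth (Theorem~\ref{thm:wide} and Corollary~\ref{cor:latency});
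\item bounds for linear plants of any dimension, exact at unrestricted bandwidth when the unstable eigenvalues have equal modulus (Theorem~\ref{thm:vector}).
\end{itemize}

\section{Problem Setup}\label{sec:setup}

As in \cite{GHP}, we start from the scalar plant
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+w_k,\qquad |w_k|\le W/2,
\end{equation}
with $A>1$, $W>0$ and $x_0$ in a known bounded set. The initial state and the disturbances are unknown but not random. We write $\alpha=\ln A$. A sensor samples the state at times $0,T,2T,\ldots$. The period $T$ is the time available for one packet, so it bounds the transmission latency and equals it when the packet fills the period.

\begin{asmptn}\label{as:channel}
At step $k$ the sensor sends a vector $X_k\in\RR^B$ and the estimator receives $Y_k=X_k+Z_k$, where the $Z_k$ are independent standard Gaussian vectors. The power satisfies $\EE\|X_k\|^2\le P$ for every $k$, initial state and disturbance sequence.
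\end{asmptn}

\begin{asmptn}\label{as:ack}
At times $T,2T,\ldots$ the estimator returns $b\ge1$ bits without error. They may be any function of the outputs received before that time. Both ends also know a random variable $\omega$ that is independent of the channel noise.
\end{asmptn}

A \emph{scheme} chooses $X_k$ from $\omega$ and the samples and acknowledgments up to time $k$. It chooses the estimate $\hat x_k$ from $\omega$ and $Y_0,\ldots,Y_{k-1}$. This covers every combination of quantizer, code, redundancy check, retransmission rule and power control.

We measure reliability at the level of the plant. Let $\kappa$ be the supremum of the $\eta>0$ for which some scheme achieves
\begin{equation}\label{eq:moment}
\sup_{k,\,x_0,\,w}\ \EE|x_k-\hat x_k|^\eta<\infty,
\end{equation}
with $\kappa=0$ if there is none. Equivalently, $\kappa$ is the supremum of the exponents $\eta$ in uniform bounds $\PP(|x_k-\hat x_k|>u)\le Ku^{-\eta}$. The criterion of \cite{GHP} is \eqref{eq:moment} with $\eta=1$.

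Define
\[
p=\frac PB,\qquad c(u)=\frac B2\ln\Big(1+\frac uB\Big),\qquad C=c(P),\qquad f=\frac{b\ln2}{T}.
\]
Thus $C$ is the capacity and $f$ the acknowledgment rate, in nats per step. For $0\le r\le C$ let $s=s(r)\in[0,1]$ solve $c(s^2P)=r$, and put
\begin{equation}\label{eq:exponents}
E_-(r)=e(s):=P\left(1-s\sqrt{\frac{1+p}{1+s^2p}}\right),\qquad
E_+(r)=\frac{P(1-s)}{1+s^2p}.
\end{equation}
Both functions decrease continuously from $P$ at $r=0$ to $0$ at $r=C$.

We first work with streams of messages. Group time into blocks of $L$ steps, where $L$ is a multiple of $T$. A message $M_j\in\{0,\ldots,Q-1\}$ reaches the sensor at the start of block $j=1,2,\ldots$, so the rate is $R=(\ln Q)/L$. We call $m^j=(m_1,\ldots,m_j)$ a \emph{path}. Two paths of length $j$ are at \emph{depth} $d$ if they first differ in entry $j-d+1$, and at depth $0$ if they are equal. At the end of each block $J$ the receiver estimates $M^J$. A streaming code obeying Assumptions~\ref{as:channel} and~\ref{as:ack} for every message sequence has \emph{exponent} $E$ if, for some $K$,
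\begin{equation}\label{eq:anytime}
\PP(\text{the estimate of $M^J$ is at depth at least $d$ from $M^J$})\le Ke^{-ELd}
\end{equation}
for all $J$, $d$ and all message sequences.

\subsection{A limit for every code}

\begin{prop}[Converse]\label{prop:converse}
If a streaming code of rate $R$ has exponent $E>0$, then $R\le C$. If also $R>f$, then $E\le E_+(R-f)$.
\end{prop}

The proof borrows two devices. An attenuated channel is used in the sphere-packing argument of \cite{SahaiWide}, which has no feedback. The symmetry between a signal and a sample from its posterior is the Nishimori identity \cite{Nishimori}.

\begin{proof}
Let the messages be independent and uniform. For a horizon of $J$ blocks put $h=\lceil\sqrt J\rceil$. By \eqref{eq:anytime} the first $J-h$ messages are decoded with probability tending to one. Since feedback does not increase the capacity of this channel \cite{CP}, $R\le C$.

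Now let $R>f$. Fix $s\in(0,1)$, $P'>P$ and $\delta>0$ with
\begin{equation}\label{eq:choice}
c(s^2P')+f+2\delta<(1-\delta)R,
\end{equation}
and put $v=s^2P'/B$. Below, $M,X,Y,Z$ denote the messages, inputs, outputs and noise of the first $J$ blocks, and a subscript $>j$ restricts to blocks $j+1,\ldots,J$. The record $F=F(\omega,Y)$ of acknowledgments takes at most $e^{fLJ}$ values. The input is a function $X=\mathsf{x}(\omega,M,F)$. If $\phi$ is the standard Gaussian density, the output density is
\begin{equation}\label{eq:density}
\lik(y|m,\omega)=\phi\big(y-\mathsf{x}(\omega,m,F(\omega,y))\big).
\end{equation}

\underline{Step 1: choosing the horizon.} Let $\Sigma_j$ be $P'Lj$ minus the energy sent in the first $j$ blocks. Call $J$ a record if $\Sigma_J\ge \Sigma_j$ for $0\le j\le J$. The running maximum of $\Sigma$ grows only at records, each time by at most $P'L$. As $\EE \Sigma_J\ge(P'-P)LJ$, the expected number of records up to $J$ is at least $(1-P/P')J$. So there is $p_0>0$ such that infinitely many $J$ are records with probability at least $2p_0$. We let $J\to\infty$ along these values.

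Let $G$ be the event that the first $J-h$ messages are decoded correctly and that, for all $0\le j<J$,
\begin{equation}\label{eq:good}
\|X_{>j}\|^2\le P'L(J-j),\qquad
|\ip{X_{>j}}{Z_{>j}}|\le J^{2/3},\qquad
\big|\|Z_{>j}\|^2-BL(J-j)\big|\le J^{2/3}.
\end{equation}
The first condition says that $J$ is a record. The others concern increments of martingales of variance $O(J)$, so they hold with probability tending to one by Doob's inequality. Hence $\PP(G)\ge p_0$ for large $J$. Put $\mu=\PP(\cdot\,|G)$.

\underline{Step 2: a weakened output.} Define $\tilde Y=sX+Z$ and $O=(\omega,F,\tilde Y)$. The acknowledgments are still those generated by $Y$. Let $I=\lfloor(1-\delta)J/h\rfloor$. We claim that, with $\mu$-probability tending to one, the posterior probability of the true prefix satisfies
\begin{equation}\label{eq:diffuse}
\mu(M^{Ih}\,|\,O)\le e^{-\delta LJ}.
\end{equation}
Let $\mathcal L(\omega,\tilde Y)$ contain the prefixes whose posterior exceeds $e^{-\delta LJ}$ for some value of $F$. It has at most $e^{(f+\delta)LJ}$ elements. Let $\tilde\phi$ be the centered Gaussian density with variance $1+v$ per coordinate. On $G$ we have $\|\tilde Y\|^2\le BLJ(1+v)+3J^{2/3}$, and therefore
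\[
\phi(Z)\le e^{LJc(s^2P')+o(J)}\,\tilde\phi(\tilde Y).
\]
For fixed $(\omega,M)$ each input depends only on earlier noise, so $Z\mapsto\tilde Y$ is a bijection that preserves Lebesgue measure. Changing variables and summing over messages gives
\[
\PP\big(G,\ M^{Ih}\in\mathcal L(\omega,\tilde Y)\big)\le e^{LJc(s^2P')+o(J)}\,e^{(f+\delta)LJ}\,Q^{-Ih}.
\]
This tends to zero by \eqref{eq:choice}, which proves the claim.

\underline{Step 3: a second path.} The left side of \eqref{eq:diffuse} is the product of the factors $\pi_i=\mu(M^{ih}\,|\,O,M^{(i-1)h})$, $1\le i\le I$. When \eqref{eq:diffuse} holds, one of them is at most $e^{-\delta Lh}$. So there is a fixed $i$ for which $G'=G\cap\{\pi_i\le e^{-\delta Lh}\}$ has $\mu(G')\ge1/(2I)$. Put
\[
j=(i-1)h,\qquad \mathcal O=(O,M^j),\qquad \nu=\PP(\cdot\,|G').
\]
Note that $J-j\ge\delta J$ and, for large $J$, $j+h\le J-h$.

Draw $(\omega,M,Z)$ from $\nu$, and draw a conditionally independent copy $(\omega,M',Z')$ given $\mathcal O$. Write $\EE_\nu$ for expectation under this joint law. The two copies are exchangeable, both lie in $G$, and they share $\omega$, $F$, $\tilde Y$ and the first $j$ messages. In particular the second input is $X'=\mathsf{x}(\omega,M',F)$, and it agrees with $X$ in the first $j$ blocks.

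Let $\mathcal D$ be the event $M^{j+h}\ne M'^{\,j+h}$. Under $\nu$, every value of $M^{j+h}$ has conditional probability at most $e^{-\delta Lh}/\mu(G'|\mathcal O)$. Also $\EE_\nu[1/\mu(G'|\mathcal O)]\le1/\mu(G')$. So $\mathcal D$ fails with probability at most $2Ie^{-\delta Lh}\to0$.

\underline{Step 4: their likelihood ratio.} On the actual output $Y=\tilde Y+(1-s)X$ of the first copy, \eqref{eq:density} gives
\[
\Lambda:=\ln\frac{\lik(Y|M,\omega)}{\lik(Y|M',\omega)}
=\frac{1-s}{2}\|X-X'\|^2+\Big[\ip{\tilde Y}{X-X'}-\frac s2\big(\|X\|^2-\|X'\|^2\big)\Big].
\]
The bracket is bounded and changes sign when the copies are exchanged, while $\mathcal D$ is symmetric. So the bracket has mean zero on $\mathcal D$. Next, $\frac12\EE_\nu\|X-X'\|^2$ is the least mean-square error in estimating $X_{>j}$ from $\mathcal O$. We compare with the estimate $a\tilde Y_{>j}$, where $a=sP'/(B+s^2P')$, and use \eqref{eq:good}:
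\[
\tfrac12\EE_\nu\|X-X'\|^2\le\EE_\nu\|(1-as)X_{>j}-aZ_{>j}\|^2\le\frac{P'L(J-j)}{1+v}+o(J).
\]
It follows that
\begin{equation}\label{eq:llr}
\EE_\nu[\Lambda\,|\,\mathcal D]\le\frac{(1-s)P'}{1+v}\,L(J-j)+o(J).
\end{equation}

\underline{Step 5: an undetected error.} Let $P_{\rm err}$ be the probability, in the original system, that one of the first $j+h$ messages is decoded wrongly at the end of block $J$. On $\mathcal D$, the decoder fed with $Y$ returns $M^{j+h}$, which is wrong for $M'$. Under $\nu$ the density of $(M,Y)$, jointly with the law of $\omega$, is $Q^{-J}\lik(y|m,\omega)\one_{G'}/\PP(G')$. For each $(\omega,y)$ at most $Q^h$ paths $m$ are compatible with $G$. Bounding the conditional probability of each value of $M'$ by one, we get
\[
\EE_\nu\big[\one_{\mathcal D}\,e^{-\Lambda}\big]\le\frac{Q^h}{\PP(G')}\,P_{\rm err}=e^{o(J)}P_{\rm err}.
\]
Jensen's inequality, \eqref{eq:llr} and \eqref{eq:anytime} now give
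\[
\exp\Big(-\frac{(1-s)P'}{1+v}L(J-j)-o(J)\Big)\le P_{\rm err}\le Ke^{-EL(J-j-h)}.
\]
Since $J-j\ge\delta J$, we conclude that $E\le(1-s)P'/(1+v)$. Finally let $\delta\downarrow0$, $P'\downarrow P$ and $s\uparrow s(R-f)$.
\end{proof}

\subsection{Coding scheme}

\begin{prop}[Achievability]\label{prop:scheme}
Let $0<R<C$ and $E>0$. Suppose that either $R>f$ and $E<E_-(R-f)$, or $R<f$. For every large enough multiple $L$ of $T$ there is a streaming code with $Q=\lfloor e^{LR}\rfloor$, exponent $E$, and uniformly bounded inputs.
\end{prop}

The scheme is a random tree code. The receiver applies Forney's test \cite{Forney} separately at every depth, with a threshold that tightens with the depth. It echoes a short label of its decision, and a mismatch triggers a strong repair signal, as in \cite{Kramer,MGW}. The analysis uses Gallager's bounding method \cite{Gallager}.

By continuity we can choose $\eps,s_0,s_1\in(0,1)$ and $E',\chi>0$ with
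\begin{equation}\label{eq:par0}
(1-\eps)E'>E,\qquad (1-\eps)c(s_0^2P)\ge R+3\chi,
\end{equation}
and, when $R>f$, also
\begin{equation}\label{eq:par1}
(1-\eps)c(s_1^2P)\ge R-f+3\chi,\qquad (1-\eps)e(s_1)\ge E'.
\end{equation}
We add shared independent uniform offsets to the messages modulo $Q$. This preserves depths and makes the transmitted path uniform for every message sequence.

\underline{Labels.} The acknowledgments of one block carry one of $e^{Lf}$ symbols. One symbol is an \emph{alarm}, and the others are labels $\tau(m^j)$ of paths. If $R>f$, let $\tau(m^j)=m_j\bmod(e^{Lf}-1)$. At most $3e^{L(R-f)}$ values of $m_j$ share a label.

If $R<f$, we use a tree code in the sense of Schulman \cite{Schulman}. Fix $\delta>0$ with $(1-\delta)f>R$ and a prime $q$ between $(e^{Lf}-1)/2$ and $e^{Lf}-1$. Let $\tau(m^j)=\sum_{i\le j}a_{j-i}m_i\bmod q$, with independent uniform coefficients $a_i$. For two paths at depth $d$, the last $d$ label differences are independent and uniform, and they depend on the paths only through one of at most $(2Q)^d$ difference patterns. For large $L$ we have $\sum_{d\ge1}(2Q)^d2^dq^{-(1-\delta)d}<1$. So we can fix the coefficients such that any two paths at depth $d$ have different labels in at least $\delta d$ blocks.

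\underline{Sensor.} The receiver forms a report at the end of block $j$ and returns it during block $j+1$. For a path $m$ define the flag $g_j(m)$ to be $1$ if $j\ge3$ and the report on block $j-2$ differs from $\tau(m^{j-2})$, and $0$ otherwise.

Each block has $n=\lfloor(1-\eps)LB\rfloor$ data coordinates and $n'=LB-n$ repair coordinates. Every path $m^j$ has two shared random vectors, all independent: $U(m^j)$ is uniform on the sphere of radius $\sqrt{np}$ in $\RR^n$, and $V(m^j)$ is uniform on $[-1,1]^{n'}$. In block $j$ the sensor sends
\[
\big(U(m^j),\ \beta\,g_j(m)V(m^j)\big).
\]

\underline{Receiver.} Knowing its own reports, the receiver can compute the likelihood $\lik(y|m)$ of every path. Let $S_{j,d}(m)$ be the sum of $\lik(y|m')/\lik(y|m)$ over the paths $m'$ of length $j$ at depth $d$ from $m$. At the end of block $j$ the receiver \emph{accepts} $m$ if
\begin{equation}\label{eq:test}
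S_{j,d}(m)\le\theta_d\quad\text{for }1\le d\le j,\qquad
\theta_d=\begin{cases}1/2,&d\le d_0,\\ e^{-E'Ld},&d>d_0.\end{cases}
\end{equation}
At most one path can pass, because $\theta_d<1$. The report is its label, or the alarm if none passes. The estimate is the most recently accepted path, extended arbitrarily. The constants $\beta$ and $d_0$ are chosen below and do not depend on $L$.

\begin{lem}\label{lem:block}
Let $U,U'$ be independent data codewords and $Y=U+Z$. For $s\in(0,1)$ put $\sigma=s\sqrt{(1+s^2p)/(1+p)}\in(0,1)$ and $\psi=\EE[e^{\sigma\ip{U'-U}{Y}}\,|\,U,Z]$. For fixed $\lambda\in(0,1]$,
\[
\ln\EE\psi^\lambda\le-\lambda L\big[(1-\eps)\big(c(s^2P)+\sigma e(s)\big)-2\lambda P\big]+o(L).
\]
\end{lem}

\begin{proof}
The cosine $t$ between $U'$ and a fixed vector $y$ has density $O(\sqrt n)(1-t^2)^{(n-3)/2}$. If $\|y\|^2=n(1+p)$, then
\[
\tfrac1n\ln\EE e^{\sigma\ip{U'}{y}}\le\max_t\Big[ts\sqrt{p(1+s^2p)}+\tfrac12\ln(1-t^2)\Big]+o(1)
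=s^2p-\frac{c(s^2P)}{B}+o(1),
\]
the maximum being at $t^2=s^2p/(1+s^2p)$. As a function of $\|y\|$, $\ln\EE e^{\sigma\ip{U'}{y}}$ is $\sigma\sqrt{np}$-Lipschitz. Since $\ip UY=np+\ip UZ$ and $\sigma p-s^2p=\sigma e(s)/B$,
\[
\ln\psi\le-\frac nB\big(c(s^2P)+\sigma e(s)\big)+o(n)+\sigma\xi,\qquad
\xi=\sqrt{np}\,\Big|\|Y\|-\sqrt{n(1+p)}\Big|-\ip UZ.
\]
Given $U$, the variable $\xi$ has mean $O(\sqrt n)$ and is $2\sqrt{np}$-Lipschitz in $Z$. Gaussian concentration gives $\ln\EE e^{\lambda\sigma\xi}\le2\lambda^2np+o(n)$, and $np\le LP$.
\end{proof}

Fix the true path $m$, and let $\mathcal F_i$ be generated by the codewords and the noise of blocks $1,\ldots,i$.

\begin{lem}\label{lem:test}
For every $\Gamma>0$ there are $\beta$, $d_0$ and numbers $\zeta_L\to0$ such that, for large $L$, all $1\le d\le j$ and all $\ell\ge0$,
\begin{equation}\label{eq:key}
\PP\Big(S_{j,d}(m)>\theta_d,\ \sum_{i=j-d+1}^jg_i(m)\ge\ell\ \Big|\ \mathcal F_{j-d}\Big)\le\zeta_L^{\,d}\,e^{-\Gamma L\ell}.
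\end{equation}
\end{lem}

\begin{proof}
Let $\lambda=\min\{1,\chi/(2P)\}$, and fix $\gamma\ge\Gamma/\lambda$, to be enlarged below. Let $\sigma$ correspond to $s_0$ or $s_1$. For a competitor $m'$ at depth $d$, the likelihood ratio is
\[
\prod_{i=j-d+1}^j e^{\ip{U(m'^{\,i})-U(m^i)}{Y^{(i)}}}\rho_i ,
\]
where $Y^{(i)}$ is the data output of block $i$ and $\rho_i$ is the ratio on its repair coordinates.

Let $\mathcal A$ be generated by $\mathcal F_{j-d}$ and all data codewords and data noise. Given $\mathcal A$ and $\mathcal F_{i-1}$, the flags $g=g_i(m)$ and $g'=g_i(m')$ are known, while the two repair vectors $V,V'$ and the repair noise are fresh. The conditional mean of $\rho_i^\sigma$ is therefore
\[
\EE\exp\big(-\tfrac12\sigma(1-\sigma)\beta^2\|gV-g'V'\|^2\big).
\]
It equals $1$ if $g=g'=0$. Otherwise, integrating over a flagged vector bounds it by $\big(\pi/(2\sigma(1-\sigma)\beta^2)\big)^{n'/2}$. As $n'\ge\eps LB$, we can choose $\beta$ to make this at most $e^{-2\gamma L}$ for both values of $\sigma$. So if $N$ counts the blocks of the window in which either path is flagged, then $\EE[e^{2\gamma LN}\prod_i\rho_i^\sigma\,|\,\mathcal A]\le1$.

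Let $D(m')$ count the blocks $i\le j-2$ in which the labels of $m$ and $m'$ differ. Each of them flags at least one of the two paths in block $i+2$. Hence $2N\ge\ell+D(m')$ on the event in \eqref{eq:key}. By Markov's inequality and $(\sum x)^\sigma\le\sum x^\sigma$, the probability of this event given $\mathcal A$ is at most
\[
\theta_d^{-\sigma}e^{-\gamma L\ell}\sum_{m'}e^{-\gamma LD(m')}\prod_ie^{\sigma\ip{U(m'^{\,i})-U(m^i)}{Y^{(i)}}}.
\]
A bound on a probability remains valid when raised to the power $\lambda$. We do so, apply Jensen's inequality to the competitors' codewords, and use independence across blocks. The left side of \eqref{eq:key} is then at most
\begin{equation}\label{eq:gallager}
e^{-\Gamma L\ell}\big(\theta_d^{-\sigma}N_d\big)^\lambda\big(\EE\psi^\lambda\big)^d,
\qquad N_d=\sum_{m'}e^{-\gamma LD(m')}.
\end{equation}

\underline{Case I:} $d\le d_0$. Use $s_0$ and $\theta_d^{-\sigma}N_d\le2e^{LRd}$.

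\underline{Case II:} $d>d_0$ and $R>f$. Use $s_1$, with $\gamma\ge R$ and $d_0\ge\max\{1,2R/\chi\}$. Each block other than the last two contributes a factor of at most $3e^{L(R-f)}+Qe^{-\gamma L}\le4e^{L(R-f)}$ to $N_d$. The last two contribute $Q^2\le e^{\chi Ld}$. So $\theta_d^{-\sigma}N_d\le4^de^{Ld(\sigma E'+R-f+\chi)}$.

\underline{Case III:} $d>d_0$ and $R<f$. Use $s_0$, with $d_0\ge4/\delta$ and $\gamma\ge2E'/\delta$. Then $D(m')\ge\delta d-2\ge\delta d/2$, so $\theta_d^{-\sigma}N_d\le e^{LRd}$.

In every case Lemma~\ref{lem:block} with \eqref{eq:par0} or \eqref{eq:par1} bounds \eqref{eq:gallager} by $e^{-\Gamma L\ell}(e^{-\lambda\chi L+o(L)})^d$. Take $\zeta_L=e^{-\lambda\chi L/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scheme}]
Apply Lemma~\ref{lem:test} with $\Gamma=E/\eps$, and take $L$ so large that $\zeta_L\le1/3$ and $2\zeta_L\beta^2\le p$.

\underline{Power.} The true path is flagged only if it was not accepted two blocks earlier. By \eqref{eq:key} with $\ell=0$, this has probability at most $2\zeta_L$. So every coordinate has second moment at most $p$, and Assumption~\ref{as:channel} holds. The inputs are bounded by construction.

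\underline{Runs of alarms.} Suppose the true path is not accepted at any of the times $J-\ell+1,\ldots,J$. Then it is flagged in blocks $J-\ell+3,\ldots,J$. Start at $j_1=J$, pick a depth $d_1$ at which \eqref{eq:test} fails, move to $j_2=j_1-d_1$, and continue until $j_{r+1}\le J-\ell$. The windows $(j_{i+1},j_i]$ are disjoint and cover these flagged blocks. Applying \eqref{eq:key} to each window in turn, and summing over the depths, bounds the probability of the run by
\begin{equation}\label{eq:run}
e^{-\Gamma L(\ell-2)}\sum_{r\ge1}\Big(\sum_{d\ge1}\zeta_L^{\,d}\Big)^r\le e^{-\Gamma L(\ell-2)}.
\end{equation}

\underline{Wrong acceptances.} The true path is uniform. Given the codewords, the probability that at time $i$ the receiver accepts a path at depth $d$ from it is
\begin{equation}\label{eq:wrong}
Q^{-i}\sum_{\hat m}\int_{\{\hat m\text{ accepted}\}}S_{i,d}(\hat m)\,\lik(y|\hat m)\,dy\le\theta_d.
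\end{equation}

Suppose now that the estimate at time $J$ is at depth at least $d\ge1$, and put $\ell=\lceil\eps d\rceil$. Either the last $\ell$ reports were alarms, or at one of these times a path at depth at least $d-\ell+1\ge(1-\eps)d$ was accepted. By \eqref{eq:run} and \eqref{eq:wrong}, the probability is at most
\[
e^{-\Gamma L(\eps d-2)}+\ell\sum_{d'\ge(1-\eps)d}\theta_{d'}\le Ke^{-ELd}
\]
for a suitable $K$, because $(1-\eps)E'>E$.
\end{proof}

\subsection{Long-run estimation performance}

We return to the plant, using the equivalence between tracking and streaming due to Sahai and Mitter \cite{SM}. We include the short argument in the form needed here.

\begin{thm}[Scalar Reliability Bounds]\label{thm:scalar}
Consider the plant \eqref{eq:plant} under Assumptions~\ref{as:channel} and~\ref{as:ack}, with any bandwidth $B$. If $\alpha>C$, then $\kappa=0$. If $\alpha<\min\{f,C\}$, then $\kappa=\infty$. If $f<\alpha<C$, then
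\begin{equation}\label{eq:bounds}
\frac{E_-(\alpha-f)}{\alpha}\le\kappa\le\frac{E_+(\alpha-f)}{\alpha}.
\end{equation}
The lower bound also holds when $f=\alpha<C$.
\end{thm}

\begin{proof}
\underline{Lower bounds.} Take $R\in(\alpha,C)$, with $R<f$ if $\alpha<f$. Consider the states reachable in $L$ steps from the unit ball. For large $L$ this set is covered by $Q=\lfloor e^{LR}\rfloor$ unit balls, with centers $y(0),\ldots,y(Q-1)$. The initial set is also covered by $Q$ unit balls. The sensor lets $M_1$ name a center $z_1$ within distance one of $x_0$. It then chooses $M_{j+1}$ so that
\[
z_{j+1}=A^Lz_j+y(M_{j+1})
\]
is within distance one of $x_{jL}$. These messages are sent with the code of Proposition~\ref{prop:scheme}.

The estimator runs the same recursion on its estimate of $M^J$ to get $\hat z_J$, and sets $\hat x_k=A^{k-(J-1)L}\hat z_J$ for $JL\le k<(J+1)L$. Before time $L$ it uses $\hat x_k=0$. If the estimated path is at depth $d$, the error is at most $K_\eps e^{(\alpha+\eps)Ld}$ for any $\eps>0$. By \eqref{eq:anytime}, \eqref{eq:moment} holds whenever $\eta\alpha<E$. Let $R\downarrow\alpha$ and take $E$ as large as Proposition~\ref{prop:scheme} allows.

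\underline{Upper bounds.} Suppose a scheme achieves \eqref{eq:moment}. Fix $R,\eps\in(0,\alpha)$ and put $w_*=W/2$. For large $L$ there are $Q=\lfloor e^{LR}\rfloor$ points $u(0),\ldots,u(Q-1)$ of norm at most $w_*$ whose images under $A^L$ are $4w_*$-separated. Also $|A^Lx|\ge(1+e^{(\alpha-\eps)L})|x|$.

Fix $x_0$. Let the disturbance be $u(M_j)$ in the last step of block $j$ and zero otherwise, so that $x_{jL}=A^Lx_{(j-1)L}+u(M_j)$. If two paths first differ in entry $j$, their states at time $(j+1)L$ are at least $2w_*$ apart. After that the distance grows by a factor of at least $e^{(\alpha-\eps)L}$ per block.

Run the scheme on this plant, and decode the path whose state at time $JL$ is nearest to $\hat x_{JL}$. An error at depth $d\ge2$ forces $|x_{JL}-\hat x_{JL}|\ge w_*e^{(\alpha-\eps)L(d-2)}$. By Markov's inequality we have a streaming code of exponent $\eta(\alpha-\eps)$. Apply Proposition~\ref{prop:converse}, then let $L\to\infty$, $R\uparrow\alpha$ and $\eps\downarrow0$. This gives $\alpha\le C$, and $\eta\alpha\le E_+(\alpha-f)$ if $\alpha>f$.
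\end{proof}

The two bounds are close. With $z=s\sqrt{(1+p)/(1+s^2p)}$ we have $1-z^2=(1-s^2)/(1+s^2p)$. Therefore, for $r<C$,
\begin{equation}\label{eq:ratio}
1\le\frac{E_+(r)}{E_-(r)}=\frac{1+z}{1+s}\le\min\Big\{2,\ \frac{1+\sqrt{1+p}}{2}\Big\}.
\end{equation}
The ratio tends to one as $r\to0$, as $r\to C$, and uniformly as the bandwidth grows.

\begin{rem}
The period $T$ acts only through the acknowledgment rate $f$. The upper bounds remain valid, with the same proof, if the sensor sees the state at every step. So long packets cost stability because they make acknowledgments scarce.
\end{rem}

\section{Packet Length Selection for Estimation Stability}\label{sec:length}

We now let the designer choose the bandwidth. Extra coordinates can be left unused, so $\kappa$ is nondecreasing in $B$. Denote its limit by $\kappa_\infty$. The capacity increases strictly to $C_\infty=P/2$.

\textbf{The latency-reliability curve.} In this limit the gap in Theorem~\ref{thm:scalar} closes.

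\begin{thm}[Exact Wideband Reliability]\label{thm:wide}
Consider the plant \eqref{eq:plant} under Assumptions~\ref{as:channel} and~\ref{as:ack}, with unrestricted bandwidth. If $\alpha\ge C_\infty$, then $\kappa_\infty=0$. If $\alpha<C_\infty$, then $\kappa_\infty=\infty$ when $A^T<2^b$, and
\begin{equation}\label{eq:exact}
\kappa_\infty=\frac2\alpha\left(C_\infty-\sqrt{C_\infty\Big(\alpha-\frac{b\ln2}{T}\Big)}\right)\qquad\text{when }A^T>2^b.
\end{equation}
\end{thm}

\begin{proof}
For fixed $r<C_\infty$, as $B\to\infty$ we have $p\to0$ and $s(r)\to\sqrt{r/C_\infty}$. Both functions in \eqref{eq:exponents} converge to $2(C_\infty-\sqrt{C_\infty r})$. Now apply Theorem~\ref{thm:scalar}, noting that $C<C_\infty$ for every finite $B$.
\end{proof}

The right side of \eqref{eq:exact} is strictly decreasing in $T$. A longer packet can be more reliable taken alone, yet it gives the best achievable estimation error a heavier tail.

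\textbf{Maximum packet length.} Solving for $T$ gives the stability condition for the usual error criteria.

\begin{cor}[Wideband Stability Condition]\label{cor:latency}
In the setting of Theorem~\ref{thm:wide}, let $\alpha<C_\infty$ and $0<\eta\le2$, and put
\[
f^*=(1+\eta)\alpha-C_\infty-\frac{\eta^2\alpha^2}{4C_\infty}.
\]
If $\alpha\le4C_\infty/(1+\sqrt{1+2\eta})^2$, then \eqref{eq:moment} is achievable for every $T$. Otherwise $f^*>0$, and \eqref{eq:moment} is achievable for $T<T^*$ and impossible for $T>T^*$, where $T^*=(b\ln2)/f^*$.
\end{cor}

\begin{proof}
Since $\eta\alpha<2C_\infty$, we have $f^*=\alpha-C_\infty\big(1-\eta\alpha/(2C_\infty)\big)^2<\alpha$. For $f<\alpha$, \eqref{eq:exact} shows that $\kappa_\infty-\eta$ has the sign of $f-f^*$. For $f\ge\alpha$, Theorem~\ref{thm:scalar} gives $\kappa_\infty\ge2C_\infty/\alpha>\eta$. Finally, $f^*\le0$ is equivalent to the stated bound on $\alpha$.
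\end{proof}

With $\eta=b=1$ this is \eqref{eq:headline}. Arbitrarily long packets can use a fraction $4-2\sqrt3\approx0.536$ of capacity under the mean absolute error, and $(3-\sqrt5)/2\approx0.382$ under the mean-square error.

The limit is felt at moderate lengths. Take $\eta=b=1$. At $\alpha=0.6\,C_\infty$, a period may contain at most $5.46$ bits of new uncertainty, that is, $A^T\le2^{5.46}$. If $A^T=2^{16}$, no scheme can track a plant with $\alpha>0.557\,C_\infty$.

\textbf{Finite bandwidth.} The same effect appears for every $B$. Since $E_+(C)=0$, Theorem~\ref{thm:scalar} shows that a plant close enough to capacity cannot be tracked when $T$ is large. For $p=1$ and $\eta=1$, solving $\alpha=E_\pm(\alpha)$ numerically places the long-packet threshold between $0.56\,C$ and $0.58\,C$. For $p=10$ it lies between $0.62\,C$ and $0.66\,C$.

\begin{rem}
These limits include whatever a redundancy check can achieve. An unnoticed error is amplified by $e^{\alpha t}$ after $t$ steps, so its probability of surviving that long must decay like $e^{-\eta\alpha t}$. Proposition~\ref{prop:converse} shows that this takes a fixed share of the channel unless the acknowledgments are frequent enough.
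\end{rem}

\section{Latency Limits for Higher-dimensional Systems}\label{sec:vector}

Let $x_{k+1}=Ax_k+w_k$ with a real square matrix $A$ and $|w_k(i)|\le W(i)/2$, where every $W(i)>0$. Define $\kappa$ using the Euclidean norm. Let $\alpha_1\ge\cdots\ge\alpha_N>0$, with $N\ge1$, be the logarithms of the moduli of the unstable eigenvalues, counted with multiplicity. Put $H_i=\alpha_1+\cdots+\alpha_i$ and $H=H_N$. Complex eigenvalues, Jordan blocks and additional stable or marginal modes are allowed. The proof of Theorem~\ref{thm:scalar} changes only in its geometric estimates.

For the lower bounds, use real Jordan coordinates. The states reachable in $L$ steps from the unit ball lie in a box whose side for an eigenvalue $\lambda$ is at most a polynomial in $L$ times $\max\{1,|\lambda|\}^L$. This box is covered by $e^{L(H+o(1))}$ unit balls, so any rate $R>H$ suffices. Since $\|A^k\|\le K_\eps e^{(\alpha_1+\eps)k}$, a path error at depth $d$ causes a state error $O(e^{(\alpha_1+\eps)Ld})$. Hence \eqref{eq:moment} holds when $\eta\alpha_1<E$.

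For the upper bounds, fix $i$. Let $\mathcal U$ be the real invariant subspace of the eigenvalues with modulus at least $e^{\alpha_i}$, and let $w_*=\min_lW(l)/2$. In the ball of radius $w_*$ in $\mathcal U$, choose a maximal set whose image under $A^L$ is $4w_*$-separated. Balls of radius $4w_*$ around this image cover the image of the ball. Comparing volumes, the set has at least $4^{-\dim\mathcal U}e^{LH_i}$ points. Moreover $\|A^Lx\|\ge(1+e^{(\alpha_i-\eps)L})\|x\|$ on $\mathcal U$ for large $L$, by the spectral radius formula for the inverse. So a scheme achieving \eqref{eq:moment} yields streaming codes of exponent $\eta(\alpha_i-\eps)$ at rates approaching $H_i$. Propositions~\ref{prop:converse} and~\ref{prop:scheme} now give the following result.

\begin{thm}[Vector Reliability]\label{thm:vector}
Consider the vector plant above under Assumptions~\ref{as:channel} and~\ref{as:ack}. If $H>C$, then $\kappa=0$. If $H<\min\{f,C\}$, then $\kappa=\infty$. If $f<H<C$, then
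\[
\frac{E_-(H-f)}{\alpha_1}\le\kappa\le\min_{i:\,H_i>f}\frac{E_+(H_i-f)}{\alpha_i},
\]
and the lower bound also holds when $f=H<C$. In particular, if $\alpha_1=\cdots=\alpha_N=\alpha$ and $f<N\alpha<C_\infty$, then with unrestricted bandwidth
\[
\kappa_\infty=\frac2\alpha\Big(C_\infty-\sqrt{C_\infty(N\alpha-f)}\Big).
\]
\end{thm}

For equal moduli, unrestricted bandwidth and $\eta\le2$, the calculation in Corollary~\ref{cor:latency} turns this into a data-rate theorem. The $\eta$-th moment can be kept bounded if
\begin{equation}\label{eq:datarate}
N\alpha<C_\infty\qquad\text{and}\qquad(N+\eta)\,\alpha-\frac{\eta^2\alpha^2}{4C_\infty}<C_\infty+\frac{b\ln2}{T}.
\end{equation}
Both conditions are necessary, except possibly for equality in the second. When $\alpha\ll C_\infty$ the quadratic term is small, and the second condition has a simple reading. Detecting errors costs as much as tracking $\eta$ more unstable modes, and every acknowledgment bit pays back one bit of this cost.

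\section{Conclusion}

We studied state estimation over a Gaussian channel with periodic acknowledgments, without assuming that decoding failures are detected. With an expected power constraint, shared randomness and unrestricted bandwidth, we found the exact relation between the packet period and the tail of the estimation error for plants whose unstable eigenvalues have equal modulus. For fast enough plants it gives a maximum packet length that no code can exceed.

At finite bandwidth, and for unequal moduli, our bounds do not coincide. The scheme also relies on occasional high power and on an exhaustive decoder. Closing these gaps, imposing a fixed peak power, and treating closed-loop control, where the plant itself can carry feedback, are natural next steps.

\end{document}
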